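\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}

\newcommand{\xendcg}{\textsc{xe}_{\textsc{ndcg}}}
\newcommand{\DCG}{\mathrm{DCG}}
\newcommand{\NDCG}{\mathrm{NDCG}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Cross Entropy Bounds on NDCG for Learning-to-Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Softmax cross entropy is a standard training objective for ranking models. Its usual justification is that it bounds the negative logarithm of NDCG, a result that Bruch extended to graded relevance at the price of adding a translation to the metric. That bound can be vacuous even for a perfect model. In this work, we find the best possible bound for the same loss. On integer grades it needs no translation, and for the usual choices of the loss parameter it improves the guarantee at loss $L$ from $e^{-L}$ to $1/\log_2(1+e^L)$. We then prove a bound that vanishes at the optimum: after subtracting the label entropy and weighting each query, cross entropy is at least $(1-\log 2)(1-\NDCG)$, for any number of documents and of integer grades. The constant cannot be improved. Finally, we determine up to universal constants what the unweighted loss guarantees near its minimum, jointly in the excess loss, the list length, the number of grades, and the loss parameter.
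\end{abstract}

\section{Introduction}\label{sec:introduction}
A learning-to-rank model assigns scores to the documents retrieved for a query and sorts them. It is often judged by Normalized Discounted Cumulative Gain (NDCG)~\cite{jarvelin}. Because NDCG is piecewise constant in the scores, training minimizes a smooth surrogate instead, and one would like to know how much NDCG a given value of the surrogate guarantees.

Bruch~\cite{bruch21} gave an answer for $\xendcg$, the cross entropy between the softmax of the scores and a distribution proportional to $2^{y_i}-\gamma_i$. Here $y_i$ is a relevance label and $\gamma_i\in[0,1]$ is a parameter. The main theorem of that work states that a mean loss of $L$ implies
\begin{equation}\label{eq:bruch}
\overline{\NDCG}+\overline{1/Z}\;\ge\; e^{-L},
\end{equation}
where $Z$ is the ideal DCG of a query and a bar denotes the mean over queries. Tighter bounds and the role of $\bm\gamma$ were left as open directions.

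Inequality~\eqref{eq:bruch} is weak in three ways. The translation can cancel the whole guarantee: with binary labels and $\bm\gamma=\bm 1$, we always have $e^{-L}\le\overline{1/Z}$. The guarantee decays exponentially in $L$. And cross entropy never falls below the entropy of the labels, so the inequality does not certify a good ranking even when the loss is at its minimum.

We address all three, with matching examples in each case. Our contributions are the following:
\begin{itemize}[leftmargin=*]
\item We determine the smallest mean NDCG compatible with each value of $L$ (Theorem~\ref{thm:curve}). For arbitrary $\bm\gamma$, the result implies~\eqref{eq:bruch} and removes the translation on integer labels. For constant $\bm\gamma$, and in expectation for the random $\bm\gamma$ used in~\cite{bruch21}, it gives $\overline{\NDCG}\ge1/\log_2(1+e^L)$.
\item We prove that $1-\NDCG$ is bounded linearly by a query-weighted excess cross entropy (Theorem~\ref{thm:linear}). We find the optimal constant for every number of grades and every constant $\bm\gamma$. It is always below $3.26$, whatever the list length.
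\item We find the worst NDCG error at unweighted excess loss $\epsilon$ (Theorem~\ref{thm:rate}). With $m$ documents and top grade $Y$, it is of order
\[
\min\big\{1,\ \epsilon\big[(1-\gamma)m+\min\{\log m,\ Y+\log(1/\epsilon)\}\big]\big\}.
\]
In particular, $\gamma=1$ is the only fixed value whose guarantee survives as lists grow.
\end{itemize}

Section~\ref{sec:related} discusses earlier bounds and Section~\ref{sec:prelim} sets up notation. Section~\ref{sec:method} states the three theorems and proves the guarantees. Section~\ref{sec:examples} constructs the examples that show them to be optimal, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
Cross entropy was introduced to listwise ranking by ListNet~\cite{cao}. Bruch et al.~\cite{bruch19} showed that, on binary labels, it bounds $-\log\overline{\NDCG}$. Their key observation, which we also use, is that the softmax probability of a document is at most its reciprocal rank. For $\bm\gamma=\bm1$ that argument already avoids a translation. The closest work to ours is its extension~\eqref{eq:bruch} to graded labels and general $\bm\gamma$~\cite{bruch21}.

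Similar logarithmic bounds have since been used for recommendation~\cite{wu} and distillation~\cite{kd}. They have been tightened on binary labels by changing the loss, either by replacing the exponential function~\cite{yang} or by truncating the softmax denominator~\cite{xu}. These arguments relax the discount $1/\log_2(1+r)$ to $1/r$. Keeping the discount and bounding only the rank is the idea behind nonconvex surrogates such as that of Qiu et al.~\cite{qiu}. We keep the discount too, but ask for the exact guarantee of cross entropy itself.

Linear bounds on $1-\NDCG$ are known for other losses. Chen et al.~\cite{chen} prove them for pairwise losses and ListMLE, and Chaudhuri and Tewari~\cite{chaudhuri} for a listwise large-margin loss.

A separate line of work bounds the gap to the Bayes-optimal ranker by the square root of the excess surrogate risk~\cite{cossock,ravikumar,calauzenes}; see~\cite{pu} for a recent study of the consistency of softmax losses. Ravikumar et al.~\cite{ravikumar} showed that normalizing gains by the ideal DCG makes cross entropy NDCG-consistent, and the query weight in Definition~\ref{def:weighted} is that normalization. They also obtained faster rates under a low-noise condition, with constants that depend on the margin. What is new in Theorem~\ref{thm:linear} is a linear inequality with a sharp absolute constant, valid for every integer label vector. It bounds the NDCG error itself, so under label noise it complements these regret bounds and does not replace them.

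Three standard devices enter our proofs. We split graded gains into binary thresholds, as was recently done for NDCG certificates in~\cite{wang}. We write a Bregman divergence as an integral over thresholds~\cite{reid}. And we match misplaced documents in disjoint pairs, in the spirit of~\cite{calauzenes}.

\section{Preliminaries}\label{sec:prelim}
An example consists of $m$ documents with labels $y_i\ge0$ and scores $f_i\in\mathbb R$. A dataset is a finite collection of scored examples, possibly of different lengths. We index documents by rank, so that $f_1\ge\dots\ge f_m$. Ties may be broken in any way, and our guarantees hold for all of them. The symbol $\log$ denotes the natural logarithm.

\textbf{NDCG}: Let $g_r=2^{y_r}-1$ be the gains and $G=\sum_r g_r$ their sum. We assume $G>0$, since NDCG is otherwise undefined. Put
\[
D_r=\frac1{\log_2(1+r)},\qquad S(n)=\sum_{r=1}^nD_r,\qquad \DCG=\sum_r g_rD_r .
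\]
The ideal DCG, $Z$, is the largest DCG over all orderings, and $\NDCG=\DCG/Z$. The sequence $D_r$ is decreasing and convex, and $S(n)\sim n/\log_2n$. Clearly $G/\log_2(1+m)\le Z\le G$. With integer labels at most $G$ documents have positive gain, so that
\begin{equation}\label{eq:Z}
Z\ge G/\log_2(1+G)\qquad\text{and}\qquad Z\ge1 .
\end{equation}
We write $\NDCG@k$ and $Z_k$ when $D_r$ is replaced by $0$ for $r>k$.

\textbf{Cross entropy}: For $\bm\gamma\in[0,1]^m$, which may depend on the example, let $w_r=2^{y_r}-\gamma_r$ and $W=\sum_rw_r$. The $\xendcg$ loss of~\cite{bruch21} is
\[
\ell=-\sum_r\phi_r\log\rho_r,\qquad \phi_r=\frac{w_r}{W},\qquad \rho_r=\frac{e^{f_r}}{\sum_je^{f_j}},
\]
and $L=\overline{\ell}$ is its mean. We call $\bm\gamma$ \emph{constant} if all its entries equal one number $\gamma$. The infimum of $\ell$ over scores is the entropy of $\bm\phi$. The \emph{excess loss} over this infimum is $\KL=\sum_r\phi_r\log(\phi_r/\rho_r)$.

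\textbf{Divergence}: For $w\ge0$ and $q>0$, with $0\log0=0$, define
\begin{equation}\label{eq:d}
d(w,q)=w\log\frac wq-w+q=\int_{\min(w,q)}^{\max(w,q)}\frac{|w-s|}{s}\,ds .
\end{equation}
If $\bm q$ is a positive multiple of $\bm\rho$, then
\begin{equation}\label{eq:scale}
\sum_rd(w_r,q_r)=W\cdot\KL+d\Big(W,\sum_rq_r\Big)\ge W\cdot\KL ,
\end{equation}
with equality for $\bm q=W\bm\rho$.

\section{Proposed Bounds}\label{sec:method}
We first bound NDCG in terms of the loss, and then in terms of the excess loss, with and without query weights. The optimality statements of all three theorems are proved in Section~\ref{sec:examples}.

\subsection{Relationship to NDCG}
The exact guarantee is a convex envelope, with one vertex candidate for each rank.

\begin{definition}\label{def:psi}
For integers $r\ge1$, let
\[
A_r=\min_{1\le j\le r}\Big[\log j+\frac{\log(r-j+1)}{j}\Big],\qquad B_r=\log r ,
\]
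where $j$ is an integer. For $\Lambda\in\{A,B\}$ and $L\ge0$, let
\[
\psi_\Lambda(L)=\inf\Big\{\sum_r\nu_rD_r\ :\ \sum_r\nu_r\Lambda_r\le L\Big\},
\]
where $\bm\nu$ ranges over finitely supported distributions on the positive integers.
\end{definition}

\begin{theorem}\label{thm:curve}
Consider a dataset with mean loss $L$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $G\ge1$ in every example, as is the case for integer labels, then for arbitrary $\bm\gamma$,
\[
\overline{\NDCG}\ \ge\ \psi_A(L)\ \ge\ e^{-L}.
\]
\item If $\bm\gamma$ is constant within each example, then for arbitrary labels,
\[
\overline{\NDCG}\ \ge\ \psi_B(L)\ \ge\ \frac1{\log_2(1+e^L)} .
\]
\end{enumerate}
Both are optimal. For every $L\ge0$, the infimum of $\overline{\NDCG}$ over datasets with mean loss at most $L$ is $\psi_A(L)$ in case (a) and $\psi_B(L)$ in case (b). This remains true for binary labels and, in (b), for any fixed $\gamma$.
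\end{theorem}

The second inequality in each part is the following calculation, which we carry out in the appendix.

\begin{claim}\label{claim:psi}
We have $\psi_A(L)\ge e^{-L}$, and $\psi_A(A_r)\le(e\log2+o(1))e^{-A_r}$ as $r\to\infty$. The function $\psi_B$ is the piecewise linear interpolant of the points $(\log r,D_r)$, and $\psi_B(L)\ge1/\log_2(1+e^L)$.
\end{claim}

Exponential decay is therefore unavoidable when $\bm\gamma$ is arbitrary. When $\bm\gamma$ is constant, the true decay is $(\log 2)/L$.

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:curve}]
Fix an example, and put $\nu_r=g_r/G$ and $\sigma_r=-\log\rho_r$. The $\sigma_r$ are nondecreasing, and $\sigma_r\ge\log r$ because $r\rho_r\le1$. Since $Z\le G$, we have $\NDCG\ge\sum_r\nu_rD_r$. It suffices to prove
\begin{equation}\label{eq:key}
\ell\ge\sum_r\nu_r\Lambda_r ,
\end{equation}
with $\Lambda=A$ in (a) and $\Lambda=B$ in (b). Indeed, the average of $\bm\nu$ over the dataset is then feasible in the definition of $\psi_\Lambda(L)$.

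For (b), write $w_r=g_r+c$ with $c=1-\gamma$. The AM--GM inequality gives $\sum_r\sigma_r\ge m\log m$. Hence
\[
W\ell=\sum_rg_r\sigma_r+c\sum_r\sigma_r\ge G\sum_r\nu_r\log r+cm\log m\ge W\sum_r\nu_r\log r .
\]

For (a), consider the convex function $T(x)=\sum_i\max\{x-\sigma_i,0\}$. We show that, for each $r$,
\begin{equation}\label{eq:T}
\sigma_r-A_r\ge T(A_r).
\end{equation}
As $A_r\le\log r\le\sigma_r$, the indices with $\sigma_i<A_r$ are $1,\dots,j-1$ for some $1\le j\le r$. The $j$ numbers $\rho_1,\dots,\rho_{j-1},(r-j+1)\rho_r$ have sum at most $1$, and so have product at most $j^{-j}$. Taking logarithms,
\[
\sigma_r+\sum_{i<j}\sigma_i\ge j\log j+\log(r-j+1)\ge jA_r ,
\]
which is~\eqref{eq:T}. Now let $\alpha=\sum_r\nu_rA_r$. Averaging~\eqref{eq:T} and using Jensen's inequality gives $\sum_r\nu_r(\sigma_r-\alpha)\ge T(\alpha)\ge0$. Because $G\ge1$ and $0\le1-\gamma_r\le1$,
\[
W(\ell-\alpha)=G\sum_r\nu_r(\sigma_r-\alpha)+\sum_r(1-\gamma_r)(\sigma_r-\alpha)\ge G\,T(\alpha)-T(\alpha)\ge0 .
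\]
This proves~\eqref{eq:key}.
\end{proof}

\begin{corollary}
For arbitrary labels and $\bm\gamma$, let $p$ be the fraction of examples with $G<1$. Then $\overline{\NDCG}+p\ge e^{-L}$ and $p<\overline{1/Z}$. In particular, \eqref{eq:bruch} follows.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:curve}(a), applied to one example, gives $\NDCG+\mathbf 1_{G<1}\ge e^{-\ell}$. Average and use Jensen's inequality. Finally, $Z\le G$ gives $\mathbf 1_{G<1}<1/Z$.
\end{proof}

The experiments of~\cite{bruch21} draw $\bm\gamma$ uniformly from $[0,1]^m$ at every iteration. The objective optimized in expectation is covered by our results for constant $\bm\gamma$.

\begin{claim}\label{claim:random}
Let $\bm\gamma$ be random with exchangeable entries. Then $\E_{\bm\gamma}[\ell]$, as a function of the scores, is the loss for a constant $\bar\gamma\in[0,1]$ that depends on the labels. If $\bm\gamma$ is uniform and $G\ge1$, then $\bar\gamma\le3/4$.
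\end{claim}
\begin{proof}
Let $u_i=1-\gamma_i$, so that $W=G+\sum_iu_i$. By exchangeability, $\E[\phi_i]=(g_i+c)\,\E[1/W]$ with $c=\E[u_1/W]/\E[1/W]\in[0,1]$. The loss is linear in $\bm\phi$, so $\bar\gamma=1-c$ works. In the uniform case, $W'=W-u_1$ is independent of $u_1$, and $W'\le W\le2W'$ when $G\ge1$. Thus $\E[u_1/W]\ge\E[1/W']/4\ge\E[1/W]/4$.
\end{proof}

\subsection{A Bound That Vanishes at the Optimum}
By Theorem~\ref{thm:curve}, no better bound can depend on $L$ alone. To go further we must use the labels. From here on, $\bm\gamma$ is constant. Some such restriction is needed: for labels $(0,1)$, $\bm\gamma=(0,1)$, and equal scores, we have $\KL=0$ although the ranking can be wrong.

\begin{definition}\label{def:weighted}
The weighted excess loss is $\ell^\star=(W/Z)\,\KL$.
\end{definition}

This loss is smooth and convex in the scores, and its infimum is zero. Its gradient, $(W/Z)(\bm\rho-\bm\phi)$, is that of $\xendcg$ times a query weight. It is also NDCG-consistent, for the reason given in~\cite{ravikumar}. Namely, when the labels of a fixed list are random, its expectation is minimized at $\rho_i\propto\E[g_i/Z]+(1-\gamma)\E[1/Z]$, and this order maximizes expected NDCG.

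For $0\le\lambda<1$, define
\[
C(\lambda)=\frac{1-\lambda}{1-\lambda+\lambda\log\lambda},\qquad\text{and let}\qquad \lambda_{Y,\gamma}=\frac{2^{Y-1}-\gamma}{2^Y-\gamma}\le\frac12 .
\]

\begin{theorem}\label{thm:linear}
Let $\lambda\in[0,1)$ be such that $w_j\le\lambda w_i$ whenever $y_j<y_i$. Then, for all scores,
\begin{equation}\label{eq:linear}
1-\NDCG\le C(\lambda)\,\ell^\star .
\end{equation}
For labels in $\{0,\dots,Y\}$ one may take $\lambda=\lambda_{Y,\gamma}$, and $C(\lambda_{Y,\gamma})$ is the best constant valid for all list lengths, for every $Y\ge1$ and $\gamma\in[0,1]$. In particular, all integer labels satisfy
\[
1-\NDCG\le\frac{\ell^\star}{1-\log2},\qquad 1-\NDCG@k\le\frac{(W/Z_k)\,\KL}{\log(32/27)}\quad(k\ge1).
\]
The first of these two constants is optimal. The second is optimal among constants valid for all $k$ and $\gamma$.
\end{theorem}

For $\gamma=1$, the optimal constant in~\eqref{eq:linear} is $1$ on binary labels and about $3.00$ on the usual five grades. Since the inequality is linear and holds for each example, it also holds for means over any dataset or distribution.

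The proof splits graded labels into binary layers. For $\bm z\in\{0,1\}^m$ with $N$ ones, let $R(\bm z)=S(N)-\sum_rz_rD_r$ be its DCG error. Let $n(\bm z)$ be the number of zeros among the first $N$ positions, which is also the number of ones after them. With $n=n(\bm z)$, list the positions of these zeros as $i_1<\dots<i_n\le N$ and of these ones as $j_1>\dots>j_n>N$. Then
\begin{equation}\label{eq:pairs}
R(\bm z)=\sum_{h=1}^n(D_{i_h}-D_{j_h})\le S(n).
\end{equation}

The sharp constant rests on the next claim, which uses the specific form of the logarithmic discount. The claim after it converts squared error into divergence. Both are proved in the appendix.

\begin{claim}\label{claim:square}
If $\bm z\in\{0,1\}^m$ and $1\ge t_1\ge\dots\ge t_m\ge0$, then $R(\bm z)\le\sum_r(z_r-t_r)^2$.
\end{claim}

\begin{claim}\label{claim:transfer}
Let $0\le b<a$. For positive $x\in[b,a]$, put $t(x)=\sqrt{d(b,x)/d(b,a)}$. Then $t$ is nondecreasing with values in $[0,1]$, and $d(a,x)\ge d(b,a)(1-t(x))^2$.
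\end{claim}

\begin{proof}[Proof of the bounds in Theorem~\ref{thm:linear}]
Let $v_0<\dots<v_P$ be the distinct values among the $w_r$. For $1\le l\le P$, let $\delta_l=v_l-v_{l-1}$ and $z^l_r=\mathbf 1_{w_r\ge v_l}$. As $\bm\gamma$ is constant, $g_r=\min_ig_i+\sum_l\delta_lz_r^l$. The ideal ranking sorts every $\bm z^l$ at once, and therefore
\begin{equation}\label{eq:layers}
Z-\DCG=\sum_l\delta_lR(\bm z^l).
\end{equation}

We split the loss in the same way. Let $\bm q=W\bm\rho$, let $[x]_l$ be the point of $[v_{l-1},v_l]$ nearest to $x$, and put $E_l=\sum_rd([w_r]_l,[q_r]_l)$. Up to endpoints, the interval between $[w_r]_l$ and $[q_r]_l$ is the part of the interval between $w_r$ and $q_r$ that lies in $[v_{l-1},v_l]$. On this part, $|[w_r]_l-s|\le|w_r-s|$. Equations~\eqref{eq:d} and~\eqref{eq:scale} give
\begin{equation}\label{eq:split}
\sum_lE_l\le W\cdot\KL .
\end{equation}

Fix a layer $l$, and write $b=v_{l-1}$, $a=v_l$, and $\beta=b/(a-b)$. Note that $[w_r]_l$ equals $a$ when $z^l_r=1$ and $b$ otherwise. The numbers $t_r=t([q_r]_l)$ are nonincreasing in $r$. By Claims~\ref{claim:transfer} and~\ref{claim:square},
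\[
E_l\ge d(b,a)\sum_r(z_r^l-t_r)^2\ge d(b,a)R(\bm z^l).
\]
Moreover,
\[
\frac1{C(b/a)}=\frac{d(b,a)}{a-b}=\int_0^1\frac{t}{t+\beta}\,dt ,
\]
which shows that $C$ is increasing. Since $b/a\le\lambda$, we obtain $\delta_lR(\bm z^l)\le C(\lambda)E_l$. Summing with~\eqref{eq:layers} and~\eqref{eq:split}, and dividing by $Z$, proves~\eqref{eq:linear}.

For integer labels, the ratio $(2^{y-1}-\gamma)/(2^y-\gamma)$ is nondecreasing in $y\ge1$. Hence $\lambda=\lambda_{Y,\gamma}$ is admissible, and $C(\lambda)\le C(1/2)=1/(1-\log2)$.

It remains to treat cutoffs. Integer labels have $\beta\le1$. The pair $(i_h,j_h)$ of $\bm z^l$ contributes $d(b,x)+d(a,x')$ to $E_l$, for some $x\ge x'$ in $[b,a]$. By~\eqref{eq:d}, this contribution is at least
\[
\int_b^a\frac{\min\{s-b,a-s\}}{s}\,ds=\delta_l\int_0^1\frac{\min\{t,1-t\}}{t+\beta}\,dt\ge\delta_l\int_0^1\frac{\min\{t,1-t\}}{t+1}\,dt=\delta_l\log\frac{32}{27}.
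\]
The pairs are disjoint, so~\eqref{eq:split} yields
\begin{equation}\label{eq:count}
\sum_l\delta_l\,n(\bm z^l)\le\frac{W\cdot\KL}{\log(32/27)}\le6\,W\cdot\KL .
\end{equation}
The identities in~\eqref{eq:pairs} and~\eqref{eq:layers} also hold for truncated discounts, and each pair contributes at most $1$ to~\eqref{eq:pairs}. Thus the left side of~\eqref{eq:count} bounds $Z_k(1-\NDCG@k)$.
\end{proof}

\subsection{Comparison with the Unweighted Loss}
The loss $\xendcg$ carries no query weight, and we now measure what this costs. Consider datasets with at most $m$ documents per example, labels in $\{0,\dots,Y\}$, and a fixed constant $\gamma$. Let $\Phi(\epsilon)$ be the supremum of $1-\overline{\NDCG}$ over those with $\overline{\KL}\le\epsilon$.

\begin{theorem}\label{thm:rate}
For all $m\ge2$, $Y\ge1$, $\gamma\in[0,1]$, and $\epsilon\in(0,1]$,
\[
\Phi(\epsilon)\asymp\min\Big\{1,\ \epsilon\big[(1-\gamma)m+\min\{\log m,\ Y+\log(1/\epsilon)\}\big]\Big\},
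\]
where $\asymp$ hides only universal constants. If $\gamma=1$, $Y$ is fixed, and list lengths are unrestricted, then as $\epsilon\to0$,
\[
\Phi(\epsilon)=\big(C(\lambda_{Y,1})+o(1)\big)\,\epsilon\log_2(1/\epsilon).
\]
\end{theorem}

\begin{proof}[Proof of the upper bounds]
Put $c=1-\gamma$ and $C=C(\lambda_{Y,\gamma})<3.26$. Since $W\le G+cm$ and $Z\ge1$, Theorem~\ref{thm:linear} gives
\begin{equation}\label{eq:short}
1-\NDCG\le C\cdot\KL\cdot(G/Z+cm).
\end{equation}
Using $G/Z\le\log_2(1+m)$ and averaging, we get $\Phi(\epsilon)\le C\epsilon\,(\log_2(1+m)+cm)$.

For a second bound, fix $\eta\in(0,1]$. Let $\theta=\eta/(2+2\eta)$ and $M=(2^Y/\epsilon)^{1+\eta}\ge2$. If $G\le M$, then by~\eqref{eq:Z} we may use
\[
G/Z\le\log_2(1+M)\le1+(1+\eta)\big(Y+\log_2(1/\epsilon)\big)
\]
in~\eqref{eq:short}. If $G>M$, let $J=\lfloor G^\theta\rfloor\ge1$. Then
\[
1/D_J\ge\theta\log_2G\ge(\theta/2)\log_2(1+G).
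\]
We have $S(n)\le J+nD_J$ and $\sum_l\delta_l\le2^Y$. Equations~\eqref{eq:pairs}, \eqref{eq:layers}, and~\eqref{eq:count} therefore give $Z-\DCG\le2^YJ+6D_JW\cdot\KL$. Dividing by $Z$ and using~\eqref{eq:Z},
\[
1-\NDCG\le2^YG^{\theta-1}\log_2(1+G)+\frac{12}{\theta}(1+cm)\,\KL .
\]
The function $G^{-\theta}\log_2(1+G)$ is bounded on $G\ge1$, and $2^YG^{2\theta-1}=2^YG^{-1/(1+\eta)}\le\epsilon$. So the first term is at most $\epsilon$ times a constant that depends only on $\eta$.

Adding the bounds for the two cases and averaging, we find a constant $\kappa_\eta$, depending only on $\eta$, such that
\[
\Phi(\epsilon)\le(1+\eta)\,C\epsilon\big(Y+\log_2(1/\epsilon)\big)+\kappa_\eta\,\epsilon\,(1+cm).
\]
The choice $\eta=1$, together with the first bound and $\Phi\le1$, proves the upper bound in the first statement. For $c=0$ the last display does not involve $m$. Letting $\epsilon\to0$ and then $\eta\to0$ proves the upper bound in the second.
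\end{proof}

Theorem~\ref{thm:rate} settles the choice of a constant $\gamma$ from the standpoint of worst-case guarantees. For bounded grades and $\gamma=1$, a small excess loss forces NDCG close to $1$ on lists of any length. For a fixed $\gamma<1$, the excess loss must be small compared with $1/m$.

\section{Extremal Examples}\label{sec:examples}
In this section, we prove that the bounds above are optimal. Documents are listed in ranked order. Tied scores can be separated by an arbitrarily small perturbation, so the examples do not rely on a tie-breaking rule.

\subsection{Optimality of Theorem~\ref{thm:curve}}
Take $r$ documents with labels $(0,\dots,0,1)$, so that $\NDCG=D_r$. For constant $\bm\gamma$, equal scores give $\ell=\log r=B_r$. For arbitrary $\bm\gamma$, let $j$ attain the minimum in $A_r$, and set
\[
(\gamma_i,\rho_i)=\Big(0,\frac1j\Big)\ \text{ for } i<j,\qquad(\gamma_i,\rho_i)=\Big(1,\frac1{j(r-j+1)}\Big)\ \text{ for } i\ge j .
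\]
Then $\bm\phi$ is uniform on $\{1,\dots,j-1,r\}$, and $\ell=A_r$.

Now let $\bm\nu$ be feasible in Definition~\ref{def:psi}. Round $\nu_r$ down to a nearby rational for each $r\ge2$, and move the surplus to $r=1$. This preserves feasibility, because $\Lambda_1=0$ and $\Lambda_r\ge0$. A dataset containing the above examples in these proportions has mean loss at most $L$. Its mean NDCG is arbitrarily close to $\sum_r\nu_rD_r$. \qed

\subsection{Optimality of Theorem~\ref{thm:linear}}\label{sec:ex-linear}
Place one document of grade $Y-1$ above $K$ documents of grade $Y$, with equal scores. Let $b=2^{Y-1}-\gamma$ and $a=2^Y-\gamma$. Taking $\bm q=(a,\dots,a)$ in~\eqref{eq:scale}, we have
\[
W\cdot\KL\le d(b,a),\qquad Z-\DCG=(a-b)(1-D_{K+1}).
\]
Hence $(1-\NDCG)/\ell^\star\ge C(\lambda_{Y,\gamma})(1-D_{K+1})$, and the right side tends to $C(\lambda_{Y,\gamma})$ as $K\to\infty$. For every $\gamma$, this constant tends to $1/(1-\log2)$ as $Y\to\infty$.

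For cutoffs, take labels $(0,1)$, $\gamma=0$, and equal scores. Then $\NDCG@1=0$, $Z_1=1$, and $W\cdot\KL=\log(32/27)$. \qed

\subsection{Optimality of Theorem~\ref{thm:rate}}
Let $c=1-\gamma$, $1\le y\le Y$, $g=2^y-1$, and $0\le K\le m-2$. Take the labels $(0,y,1,\dots,1)$, ending in $K$ ones. If $c>0$, append zeros up to length $m$. Choose $\bm\rho$ proportional to the nonincreasing vector $\bm q$ with $q_1=g+c$ and $q_r=w_r$ for $r\ge2$. Then
\[
W=g+K+cm,\qquad W\cdot\KL\le d(c,g+c)\le g,\qquad Z\le g+S(K),
\]
and $Z-\DCG\ge g(1-D_2)\ge g/3$. A one-document example has $\KL=0$ and $\NDCG=1$. Mix our example with such examples, in a rational proportion approaching $\min\{1,\epsilon W/g\}$ from below. This gives
\begin{equation}\label{eq:lower}
\Phi(\epsilon)\ge\frac{\min\{g,\epsilon W\}}{3\,(g+S(K))}.
\end{equation}

First, $y=1$ and $K=0$ give $\Phi(\epsilon)\ge\min\{1,\epsilon cm\}/3$.

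Second, take $K=\min\{m-2,\lfloor(2^Y-1)/\epsilon\rfloor\}$, and let $y\ge1$ be the least grade with $g\ge\epsilon K$. Then $y\le Y$ and $g\le2\epsilon K+1$. With $K'=\max\{K,1\}$, the numerator in~\eqref{eq:lower} is at least $\epsilon K'$. Also $1+S(K)=O(K'/\log_2(2+K))$. Thus $\Phi(\epsilon)$ is at least a universal constant times $\min\{1,\epsilon\log_2(2+K)\}$. Since $1+(2^Y-1)/\epsilon\ge\max\{2^Y,1/\epsilon\}$, we have
\[
\log_2(2+K)\ge\min\Big\{\log_2m,\ \tfrac12\big(Y+\log_2(1/\epsilon)\big)\Big\}.
\]
The average of the two lower bounds proves the first statement of the theorem.

For the second statement, use the example of Section~\ref{sec:ex-linear} with $\gamma=1$ and $K=\lceil d(b,a)/(a\epsilon)\rceil$. Then $\KL\le d(b,a)/(aK)\le\epsilon$, while as $\epsilon\to0$,
\[
1-\NDCG\ge\frac{(a-b)(1-D_{K+1})}{a\,S(K+1)}\sim\frac{(a-b)\log_2K}{aK}\sim C(\lambda_{Y,1})\,\epsilon\log_2(1/\epsilon).
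\]
This matches the upper bound. \qed

\section{Conclusion}\label{sec:conclusion}
We determined how much NDCG is guaranteed by the $\xendcg$ loss. In terms of the loss value alone, the guarantee is an explicit convex curve. It needs no translation on integer labels and decays only like $1/L$ for constant $\bm\gamma$. In terms of the excess loss, a query weight gives a linear bound with the optimal constant $1/(1-\log2)$. Without the weight, and for bounded grades, the best rate that holds for all list lengths is $\epsilon\log(1/\epsilon)$, and among fixed values of $\gamma$ only $\gamma=1$ achieves it.

These are worst-case results, and we have not run experiments. Whether the query weight or the choice $\gamma=1$ improves trained models is an empirical question. On the theoretical side, the optimal constant for an individual cutoff $k\ge2$ remains to be found.

\appendix
\section{Appendix}
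\subsection{Proof of Claim~\ref{claim:psi}}
We first show that $e^{-A_r}\le D_r$. With $x=\log_2(1+r)$, this amounts to
\[
(x/j)^j\le r-j+1=2^x-j\qquad(1\le j\le r).
\]
For $j=1$ it reads $x\le r$, which is true. For $j\ge x$ the left side is at most $1$. For $2\le j<x$, use $s\le2^s/(e\log2)\le0.54\cdot2^s$, valid for all real $s$, at $s=x/j$ and at $s=x$:
\[
(x/j)^j+j\le0.54^2\cdot2^x+0.54\cdot2^x<2^x .
\]
Jensen's inequality now gives $\sum_r\nu_rD_r\ge\exp(-\sum_r\nu_rA_r)$, and so $\psi_A(L)\ge e^{-L}$. In particular, $A_r\to\infty$.

For $r\ge2$, the choice $j=\lceil\log r\rceil$ gives $A_r\le1+\log\lceil\log r\rceil$. Hence
\[
\psi_A(A_r)\,e^{A_r}\le D_re^{A_r}\le\frac{e\lceil\log r\rceil}{\log_2(1+r)}\longrightarrow e\log2 .
\]

Finally, let $h(x)=\log(1+e^x)$. The second derivative of $1/h$ has the sign of
\[
2h'^2-hh''=\frac{e^x\,(2e^x-h(x))}{(1+e^x)^2}>0 .
\]
So $1/\log_2(1+e^x)$ is convex and decreasing, and it passes through the points $(\log r,D_r)$. The piecewise linear interpolant of these points is therefore convex, decreasing, and above this curve. It is at most $\psi_B$ by Jensen's inequality, and distributions on two consecutive ranks give equality. \qed

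\subsection{Proof of Claim~\ref{claim:square}}
Write $Q=\sum_r(z_r-t_r)^2$, $R=R(\bm z)$, and $n=n(\bm z)$. We may assume $n\ge1$. Deleting a trailing zero leaves $R$ unchanged. Deleting a leading one does not decrease $R$, by~\eqref{eq:pairs} and the convexity of $D$. Neither deletion increases $Q$. We may thus assume $i_1=1$ and $j_1=m$.

Call a position a \emph{filler} if it belongs to none of the pairs $(i_h,j_h)$. There are $m-2n$ fillers, and all lie between $i_1$ and $j_1$. Suppose that we attach to pair $h$ some $p\ge0$ fillers that lie between $i_h$ and $j_h$ and have the same label. In the resulting group every zero precedes every one. So some $\tau\in[0,1]$ satisfies $t_r\ge\tau$ at its zeros and $t_r\le\tau$ at its ones. One label occurs once and the other $p+1$ times. By the symmetry $\tau\mapsto1-\tau$, the group contributes to $Q$ at least
\begin{equation}\label{eq:group}
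\min_\tau\big[\tau^2+(p+1)(1-\tau)^2\big]=1-\frac1{p+2}.
\end{equation}
We apply~\eqref{eq:group} to disjoint groups. We also use $i_h\ge h$, $j_h\le m$, and the values $D_2<2/3$, $D_3=1/2$, $D_7=1/3$, $D_{15}=1/4$.

\textbf{Case 1: $n=1$, or some filler lies between $i_2$ and $j_2$.} If $n\ge2$, attach one such filler to pair $2$. Split the remaining fillers by label, and attach the larger class, of size $p$, to pair $1$. Then $m\le2n+2p+1$. By~\eqref{eq:group}, pair $2$ (if present) contributes at least $2/3>D_2$, and each pair $h\ge3$ at least $1/2\ge D_h$. Therefore
\[
Q\ge S(n)-\frac1{p+2},\qquad R\le S(n)-nD_m .
\]
Since $m+1\le2(n+p+1)\le2^{n+p+1}\le2^{n(p+2)}$, we have $nD_m\ge1/(p+2)$. Hence $R\le Q$.

\textbf{Case 2: $n\ge2$, and no filler lies between $i_2$ and $j_2$.} Attach the larger class of fillers, of size $p$, to pair $1$. Then $m\le2n+2p$, and
\[
Q\ge1-\frac1{p+2}+\frac{n-1}2 .
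\]
Here $j_2=i_2+2n-3$, so convexity gives $D_{i_2}-D_{j_2}\le D_2-D_{2n-1}$. Consequently,
\[
R\le1+\Big[D_2-D_{2n-1}+\sum_{h=3}^nD_h\Big]-(n-1)D_m .
\]
The bracket is at most $(n-1)/2$. Indeed, $D_h\le1/2$ for $h\ge3$; for $n\le8$ we have $D_2-D_{2n-1}<2/3-1/4<1/2$; and for $n>8$ we have $D_2+D_7<1$.

If $n+p\ge3$, then $m+1\le2(n+p)+1\le2^{n+p}\le2^{(n-1)(p+2)}$. This gives $(n-1)D_m\ge1/(p+2)$, and so $R\le Q$. Otherwise $n=2$ and $p=0$, which means $\bm z=(0,0,1,1)$. In that case $R=1+D_2-D_3-D_4<1\le Q$. \qed

\subsection{Proof of Claim~\ref{claim:transfer}}
By~\eqref{eq:d}, $d(b,x)$ is increasing on $[b,a]$, which gives the first assertion. For $b<x<a$, the same formula shows that
\[
d(b,x)\ge\frac{(x-b)^2}{2x},\qquad d(a,x)\le\frac{(a-x)^2}{2x}.
\]
The function $F(x)=\sqrt{d(b,x)}+\sqrt{d(a,x)}$ therefore satisfies
\[
F'(x)=\frac{x-b}{2x\sqrt{d(b,x)}}-\frac{a-x}{2x\sqrt{d(a,x)}}\le\frac1{\sqrt{2x}}-\frac1{\sqrt{2x}}=0 .
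\]
By continuity, $F(x)\ge F(a)=\sqrt{d(b,a)}$ for all positive $x\in[b,a]$. That is,
\[
\sqrt{d(a,x)}\ge\sqrt{d(b,a)}\,(1-t(x))\ge0,
\]
and squaring gives the claim. \qed

\end{document}
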